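# The Price of Removing the Oracle in Decentralized Online Personalized Mean Estimation with Sample-Wise Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online personalized mean estimation by $M$ agents on a connected graph, where each sample is privatized separately. Let $v$ be the variance of a Laplace-privatized sample divided by that of a raw sample. Yakimenka, Lin, Rosnes, and Kliewer showed that, given an oracle for the similarity classes, connected classes of $n\ge3$ agents asymptotically attain $2v/n$ times the local mean squared error (MSE). We remove the oracle and require the average MSE to be at most $1+\eta+o(1)$ times the local MSE, uniformly over all instances as time grows. Assume data in $[-L,L]$ with a common known standard deviation below $L/2$, and a privacy level $\epsilon\le1$. Then the largest relative MSE reduction on separated classes of equal size $n\ge4$ is, up to absolute constants, $\sqrt{GB\ln(\mathrm eG/B)}$, where $G=n/(n+v)$ and $B=\min\{G,\eta+\sqrt M/v\}$. The converse covers adaptively chosen sample-wise mechanisms, and the matching algorithm uses Laplace noise. For $\eta=0$, a constant reduction is possible exactly when $v=O(\min\{n,\sqrt M\})$, whereas $v=O(n)$ suffices with the oracle.

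## I. Introduction

Agents that learn from separate data streams can help each other when their data are alike, and can mislead each other otherwise. Online personalized mean estimation [2] isolates this difficulty: each agent estimates its own mean, and the agents form unknown classes with a common mean. The problem has been studied on communication graphs [3], [4] and under differential privacy (DP) [5]. Yakimenka, Lin, Rosnes, and Kliewer [1] combine the two constraints in a consensus algorithm that adds Laplace noise to every sample. Suppose that the noise multiplies the variance by $v$, and that every class is connected and has size $n\ge 3$. Under an oracle decision rule, their algorithm asymptotically has $2v/n$ times the local MSE, so it beats local estimation when $v<n/2$ [1, Thm. 1, Cor. 1]. They argue that consistent tests can replace the oracle. That argument concerns a fixed instance and times that depend on the unknown gaps between the means.

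Several lines of work bear on guarantees that do not depend on the gaps. James–Stein shrinkage improves on local Gaussian estimates at every instance [6]. In DP it has been used to denoise a private release [7], where the benchmark is the noisy release and not the raw local mean. Locally private and more accurate data are combined in [8], for groups that are given in advance. Bickel [9] studied how much can be gained at one point of a scalar Gaussian model for a given worst-case loss, including the small-gain limit. We claim no novelty for that scalar trade-off. Related constrained risk inequalities appear in [10] and, under DP, in [11]. We are not aware of a result that determines the trade-off when every agent sees its own raw data and only privatized data of the others.

This paper determines it up to absolute constants. Call the worst-case asymptotic relative excess over the local MSE the *harm*, and the relative reduction on instances with a given class structure the *gain*. For $\epsilon\le1$, classes of equal size $n\ge4$, and the data model of Section III-A, the best gain with harm at most $\eta\ge 0$ is of order

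$$
\Phi\triangleq\sqrt{GB\ln\frac{\mathrm eG}{B}},\qquad G\triangleq\frac n{n+v},\qquad B\triangleq\min\Big\{G,\ \eta+\frac{\sqrt M}{v}\Big\} \tag{1}
$$

(see Corollary 1). The best oracle gain is of order $G$. The term $\sqrt M/v$ arises because a class mean is easier to estimate than the homogeneity of a class is to verify, a gap familiar from Gaussian goodness-of-fit testing [12]. In the range $\sqrt M\ll v\ll n$, the gain in [1] tends to one, while the gain of every harmless sample-wise private algorithm tends to zero. In the same range, attaining the constant of [1] without the oracle forces the harm to infinity (see Proposition 2).

## II. Preliminaries

### A. Notation

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$, and $(x)_+=\max\{x,0\}$. The variable $N$ is standard Gaussian.

### B. Differential Privacy

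**Definition 1.** A channel $Q$ with inputs in $[-L,L]$ is $\epsilon$-DP if $Q(\mathcal S\mid x)\le\mathrm e^\epsilon Q(\mathcal S\mid x')$ for all inputs $x,x'$ and all events $\mathcal S$.

Adding Laplace noise of variance $\sigma_{\rm DP}^2=8L^2/\epsilon^2$ is such a channel [1, Lem. 1]. For data of variance $\sigma^2$, define

$$
v\triangleq1+\frac{\sigma_{\rm DP}^2}{\sigma^2},\qquad v_*\triangleq\frac{L^2}{\sigma^2(\mathrm e^\epsilon-1)^2}.
$$

If $\epsilon\le1$ and $\sigma<L/2$, then $\epsilon\le\mathrm e^\epsilon-1\le(\mathrm e-1)\epsilon$ gives

$$
\max\{1,v/25\}\le v_*\le v. \tag{2}
$$

### C. Two Scalar Lemmas

The first lemma is a classical Nikolskii-type inequality, used in the converse.

**Lemma 1.** If $P$ is a polynomial of degree at most $k$ and $r>0$, then $|P(0)|\le\frac{2k+3}{\pi r}\int_{-r}^r|P|$.

*Proof.* Rescale so that $r=1$. The trigonometric polynomial $P(\cos\varphi)\sin\varphi$ has at most $2k+3$ nonzero Fourier coefficients, each of modulus at most $\pi^{-1}\int_{-1}^1|P|$. Evaluate it at $\varphi=\pi/2$. ∎

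The second lemma supplies the nonlinearity of our algorithm.

**Lemma 2.** There is an absolute constant $\alpha_0\in(0,1/2]$ with the following property. For $0<\alpha\le\alpha_0$, there is a smooth, bounded, Lipschitz function $\psi_\alpha$ such that $\gamma(u)\triangleq\mathbb E[2\psi_\alpha'(u+N)-\psi_\alpha(u+N)^2]$ satisfies

$$
\gamma(u)\ge-\frac{C\alpha^2}{1+\alpha^2u^2}\quad\text{for all }u\in\mathbb R,\qquad\gamma(0)\ge c\,\alpha\sqrt{\ln(1/\alpha)}.
$$

*Proof.* Let $k=\lfloor\frac12\sqrt{\ln(1/\alpha)}\rfloor$ and $a_j=\frac2j(1-\frac j{k+1})$, and put

$$
P(u)=\sum_{j=1}^ka_j\sin ju,\qquad\omega(y)=\sqrt2\,\mathrm e^{-y^2/2}\sum_{j=1}^ka_j\mathrm e^{j^2}\sin2jy.
$$

The function $1+P'$ is the Fejér kernel, which is nonnegative and has integral $\pi$ over $[0,\pi]$. Hence $P'\ge-1$, $P'(0)=k$, and $|P|\le\pi$.

Write $Y=u+N$. Completing the square gives $\mathbb E\,\omega(Y)=\mathrm e^{-u^2/4}P(u)$. Differentiating in $u$,

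$$
\mathbb E\,\omega'(Y)\ge-\mathrm e^{-u^2/4}\Big(1+\frac{\pi|u|}2\Big)\ge-\frac1{2c_0(2+u^2)}
$$

for an absolute constant $c_0>0$. At $u=0$, we have $\mathbb E\,\omega'(Y)=k$. Define

$$
\psi_\alpha(y)=\alpha\big(\arctan y-\arctan\alpha y+c_0\,\omega(y)\big).
$$

We use four estimates.

- By Jensen's inequality, $\mathbb E(1+Y^2)^{-1}\ge(2+u^2)^{-1}$.
- Since $1+\alpha^2u^2\le2(1+\alpha^2Y^2)(1+N^2)$, we have $\mathbb E(1+\alpha^2Y^2)^{-1}\le4(1+\alpha^2u^2)^{-1}$.
- For every $y$, $(\arctan y-\arctan\alpha y)^2\le C(1+\alpha^2y^2)^{-1}$.
- Since $\omega(y)^2\le C\mathrm e^{2k^2}\mathrm e^{-y^2}$ and $\mathrm e^{2k^2}\le\alpha^{-1/2}$, we have $\mathbb E\,\omega(Y)^2\le C\alpha^{-1/2}(2+u^2)^{-1}$.

Together, they give

$$
\gamma(u)\ge\frac{\alpha-C\alpha^{3/2}}{2+u^2}-\frac{C\alpha^2}{1+\alpha^2u^2},\qquad\gamma(0)\ge\alpha(1+2c_0k)-C\alpha^{3/2}.
$$

Both claims follow when $\alpha_0$ is small enough. ∎

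## III. Model and Algorithm

### A. System Model (Problem Formulation)

There are $M$ agents, which communicate in synchronous rounds over a connected graph. At time $t$, agent $a$ receives a sample $X_a^{(t)}\sim\mathcal D_a$, and all samples are independent. Each $\mathcal D_a$ is an unknown distribution on $[-L,L]$ with mean $\mu_a$. The variance $\sigma^2$ is common and known, with $0<\sigma<L/2$. An *instance* is a tuple $\mathcal D=(\mathcal D_1,\dots,\mathcal D_M)$, and its *classes* are the maximal sets of agents with equal means.

**Definition 2.** An algorithm is *sample-wise private* if each sample passes once, on arrival, through an $\epsilon$-DP channel, and all messages are functions of the resulting reports and of a data-independent random seed. Each channel may depend on the seed and on earlier reports. The estimate $\hat\mu_a^{(t)}$ may also use the raw samples of agent $a$.

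This is the sequentially interactive local model [13], except that each agent keeps access to its own data. It contains the algorithm of [1] with either of its data-driven decision rules. It does not contain mechanisms that add one noise term to a block of samples, such as those in [5].

The normalized average MSE is

$$
r_t(\mathcal D)\triangleq\frac t{M\sigma^2}\sum_{a=1}^M\mathbb E\big(\hat\mu_a^{(t)}-\mu_a\big)^2 .
$$

It equals $1$ for the local sample means $\bar X_a^{(t)}$. For a partition $\mathcal P$ of the agents, let $\mathbb D(\mathcal P,\Delta)$ be the set of instances whose classes are the blocks of $\mathcal P$ and whose distinct means are at least $\Delta$ apart.

**Definition 3.** The *harm* of an algorithm is $\limsup_{t\to\infty}\sup_{\mathcal D}r_t(\mathcal D)-1$, where the supremum is over all instances. Its *gain* at $\mathcal P$ is

$$
\Gamma(\mathcal P)\triangleq1-\sup_{\Delta>0}\ \limsup_{t\to\infty}\ \sup_{\mathcal D\in\mathbb D(\mathcal P,\Delta)}r_t(\mathcal D).
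$$

In these limits, $M$, $L$, $\sigma$, and $\epsilon$ are fixed. If an algorithm meets the faster-than-local criterion of [1] on every instance, from a time that does not depend on the instance, then its harm is at most zero.

### B. Algorithm

As in [1], agent $a$ maintains the running mean $\tilde X_a^{(t)}$ of its Laplace-privatized samples. Time is divided into frames of $M^2$ rounds. The privatized means are frozen at the start of a frame and flooded one after another, using $M$ rounds each. After the first frame, every agent therefore knows all $\tilde X_b^{(t')}$ for a common time $t'\ge t-2M^2$. Each edge carries one real number per direction and round.

> **Algorithm 1.** *Input:* a tolerance $\eta\ge0$ and a shared seed $U$, uniform on $[0,1]$. At each time $t$, each agent $a$ does the following.
>
> 1. Update $\bar X_a^{(t)}$ and $\tilde X_a^{(t)}$, and take part in the flooding.
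> 2. Cut the real line at the points $(j+U)t^{-1/4}$, $j\in\mathbb Z$. Form a *group* from the agents $b$ whose values $\tilde X_b^{(t')}$ lie in the same cell.
> 3. If the first frame is unfinished, or some group has fewer than four members, set $g_a=0$. Otherwise, set $g_a=(g_a^{(1)}+g_a^{(2)})/2$, using (3) and (4).
> 4. Output $\hat\mu_a^{(t)}=\bar X_a^{(t)}+\sigma g_a/\sqrt t$.

### C. Correction Rule

Work with the normalized quantities

$$
W_a=\sqrt t\,\bar X_a^{(t)}/\sigma,\qquad Y_a=\sqrt t\,\tilde X_a^{(t')}/\sigma,\qquad\theta_a=\sqrt t\,\mu_a/\sigma.
$$

Let $n_a$ be the size of the group of $a$, and let $n=\min_an_a$. Let $d\ge3$ be $M$ minus the number of groups. For $y\in\mathbb R^M$, let $\bar y_a$ be the average of $y$ over the group of $a$, and put $S(y)=\sum_a(y_a-\bar y_a)^2$. Let $S_a(y)$ be the same within-group sum of squares after agent $a$ has been deleted.

Let $V_a$ be $W_a$ minus the average of $Y_b$ over the other members of the group of $a$. Define

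$$
w_a^2=1+\frac v{n_a-1},\qquad w^2=1+\frac v{n-1},\qquad\kappa=w^2+\frac v{\sqrt M},
$$

$$
f=\Big(\kappa+\frac{(S(Y)-dv)_+}M\Big)^{-1},\qquad f_a=\Big(\kappa+\frac{(S_a(Y)-(d-1)v)_+}M\Big)^{-1}.
$$

The absolute constants $\beta$, $M_0$, and $A\ge\alpha_0^{-2}$ are fixed, in this order, in Section IV-B. The first correction is of James–Stein type:

$$
g_a^{(1)}=\begin{cases}-\beta fV_a&\text{if }M\ge M_0,\\ -(Y_a-\bar Y_a)/(v+S(Y))&\text{if }M<M_0.\end{cases} \tag{3}
$$

For the second, let $m^2=A\max\{w^2,\min\{\kappa,1/\eta\}\}$, with $1/0=\infty$, and set

$$
g_a^{(2)}=-\frac{\chi_a}{w_a}\,\psi_{w_a/m}\Big(\frac{V_a}{w_a}\Big),\qquad\chi_a=\begin{cases}1&\text{if }\eta\kappa\ge1,\\ \kappa f_a&\text{if }\eta\kappa<1\text{ and }M\ge A,\\ 0&\text{otherwise.}\end{cases} \tag{4}
$$

The first correction saves a little for every mean vector. The second can save much more when the groups are homogeneous, but may lose elsewhere. The tolerance $\eta$, or the saving of the first correction, pays for that loss.

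## IV. Privacy and Convergence

### A. Privacy

All messages of Algorithm 1 are functions of the Laplace-privatized samples. The algorithm is thus sample-wise private, with the same guarantee as in [1]. The final estimates are not transmitted.

### B. Convergence

**Theorem 1.** For every $\epsilon>0$ and $\eta\ge0$, Algorithm 1 has harm at most $\eta$. If the smallest block of $\mathcal P$ has size $n\ge4$, then $\Gamma(\mathcal P)\ge c\,\Phi$.

We first fix the groups and analyze the Gaussian model

$$
W_a=\theta_a+N_a,\qquad Y_a=W_a+\sqrt{v-1}\,N_a', \tag{5}
$$

where all $N_a,N_a'$ are independent standard Gaussians and $\theta\in\mathbb R^M$ is arbitrary. By Gaussian integration by parts, the *saving* of a correction $g_a$ is

$$
1-\mathbb E(W_a+g_a-\theta_a)^2=-\mathbb E[2\partial_ag_a+g_a^2], \tag{6}
$$

where $\partial_a$ is the derivative in $N_a$.

Write $s=S(\theta)/M$, $s_a=S_a(\theta)/M$, and $u_a=\mathbb EV_a$, so that $V_a\sim\mathcal N(u_a,w_a^2)$. The identities $u_a=\frac{n_a}{n_a-1}(\theta_a-\bar\theta_a)$ and $S(\theta)=S_a(\theta)+\frac{n_a-1}{n_a}u_a^2$ imply

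$$
\sum_au_a^2\le4Ms,\qquad s\le s_a+u_a^2/M. \tag{7}
$$

**Lemma 3.** In model (5), $\mathbb Ef\ge c/(\kappa+s)$ and $(\mathbb Ef^4)^{1/4}\le C/(\kappa+s)$. The same bounds hold for $f_a$ with $s_a$ in place of $s$.

*Proof.* Let $\hat s=(S(Y)-dv)/M$. Then $\hat s-s$ is the sum of a centered Gaussian of variance $4sv/M$ and $v/M$ times a centered $\chi^2_d$ variable. Its $L^8$ norm is thus at most $C(\sqrt{s\kappa}+\kappa)$. Hence $\mathbb E[1/f]\le C(\kappa+s)$, and Jensen's inequality gives the first bound.

If $s\le\kappa$, the second bound follows from $f\le1/\kappa$. If $s>\kappa$, Markov's inequality gives $\Pr[\hat s<s/2]\le C(\kappa/s)^4$, and so $\mathbb Ef^4\le C/s^4$. The proof for $f_a$ is identical. ∎

**Lemma 4.** For suitable absolute constants $\beta$, $M_0$, and $c_1$, the average saving of $g^{(1)}$ in model (5) is at least $c_1/(\kappa+s)$ for every $\theta$.

*Proof.* Write $S=S(Y)$, and first let $M\ge M_0$. We have $\partial_aV_a=1$ and $|\partial_af|\le2f^2|Y_a-\bar Y_a|/M$. By (6) and Cauchy–Schwarz, the average saving is at least

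$$
\mathbb E\Big[2\beta f-\frac{4\beta f^2\|V\|\sqrt S}{M^2}-\frac{\beta^2f^2\|V\|^2}M\Big]\ge\mathbb E\Big[2\beta f-\frac{4f^2S}{M^3}-\frac{2\beta^2f^2\|V\|^2}M\Big].
$$

Since $S\le Mv+M/f\le2M^{3/2}/f$, we have $4f^2S/M^3\le\beta f$ once $M_0\ge(8/\beta)^{2/3}$. Also, $(\mathbb EV_a^4)^{1/2}\le\sqrt3(u_a^2+\kappa)$. Lemma 3, (7), and Cauchy–Schwarz now bound the saving from below by $(c\beta-C\beta^2)/(\kappa+s)$. Choose $\beta$ small, and then choose $M_0$.

Next, let $M<M_0$. Then $\sum_a\partial_ag_a^{(1)}\le-(d-2)/(v+S)$ and $\|g^{(1)}\|^2\le1/(v+S)$. As $d\ge3$, Jensen's inequality shows that the average saving is at least

$$
\frac1M\,\mathbb E\frac1{v+S}\ge\frac1{M^2(v+s)}\ge\frac{M_0^{-5/2}}{\kappa+s}.\qquad∎
$$

*Proof of Theorem 1.*

*Step 1: loss in the Gaussian model.* The factor $\chi_a\in[0,1]$ depends only on the within-group deviations of $(Y_b)_{b\ne a}$. It is therefore independent of $(V_a,N_a)$. By (6) and $\chi_a^2\le\chi_a$, the saving of $g_a^{(2)}$ is at least $\mathbb E[\chi_a]\,\gamma(u_a/w_a)/w_a^2$. Here $\gamma$ is the function of Lemma 2 for $\alpha=w_a/m\le\alpha_0$. The saving is thus at least

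$$
-\frac{C\,\mathbb E\chi_a}{m^2+u_a^2}\quad\text{always},\qquad\text{and}\qquad c\,\mathbb E[\chi_a]\frac{\sqrt{\ln(m/w)}}{mw}\quad\text{if }u_a=0. \tag{8}
$$

If $\eta\kappa\ge1$, the loss in (8) is at most $C\eta/A$, which is at most $\eta$ for large $A$. If $\eta\kappa<1$ and $M\ge A$, Lemma 3 and (7) bound the loss by

$$
\frac{C\kappa}{(\kappa+s_a)(A\kappa+u_a^2)}\le\frac C{A(\kappa+s_a)+u_a^2}\le\frac C{A(\kappa+s)}.
$$

This is at most $c_1/(\kappa+s)$ for large $A$. In the remaining case, $g^{(2)}=0$. The saving is concave in the correction. By Lemma 4, the average saving of $g$ is therefore at least $-\eta$ for every $\theta$.

*Step 2: gain in the Gaussian model.* Let $\theta$ be constant on each group, so that $s=s_a=u_a=0$. The definitions give

$$
w^{-2}\asymp G,\qquad\kappa^{-1}\asymp\min\{G,\sqrt M/v\},\qquad m^{-2}\asymp B,\qquad m/w\ge2.
$$

In the first two cases of (4), $\mathbb E\chi_a\ge c$ by Lemma 3. Then (8) and Lemma 4 give an average saving of at least $c\Phi$. In the third case, $n\le M<A$, so $\sqrt M/v\ge cG$. Then $\Phi\asymp G\asymp1/\kappa$, and Lemma 4 suffices.

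*Step 3: bounded data and fixed groups.* Let $\zeta=(W-\theta,Y-\theta)$ be the actual noise vector, and take any sequence of instances indexed by $t$. The data are bounded and $t-t'\le2M^2$. By the Lindeberg central limit theorem, $\zeta$ converges in law to the noise vector $\zeta^*$ of (5). Its sixth moments are bounded, so there are couplings with $\mathbb E\|\zeta-\zeta^*\|^4\to0$.

For fixed groups, both $g_a$ and its gradient in $\zeta$ are $O(1+\|\zeta\|)$, uniformly in $\theta$. Indeed, $f_a$ and $\psi_\alpha$ are bounded and Lipschitz, and so is the second expression in (3). For the first expression, use

$$
|V_a|\le|W_a-Y_a|+2\sqrt S,\qquad f=O\big((1+S)^{-1}\big),\qquad\|\nabla f\|=O\big((1+S)^{-3/2}\big),
$$

where $W_a-Y_a$ is a difference of two coordinates of $\zeta$. For each of the finitely many groupings, the normalized MSE thus differs from its Gaussian value by $o(1)$, uniformly over instances. The normalized errors also have uniformly bounded fourth moments.

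*Step 4: estimated groups.* Let $\mathcal P^\circ$ be the grouping obtained by placing the true means in the cells. It depends on $U$ but not on the data or the noise. Averaging over $U$, the actual grouping differs from $\mathcal P^\circ$ with probability at most

$$
t^{1/4}\sum_b\mathbb E\big|\tilde X_b^{(t')}-\mu_b\big|=O(t^{-1/4}).
$$

By the fourth-moment bound, using $\mathcal P^\circ$ instead changes $r_t$ by $o(1)$, uniformly over instances. Conditioning on $U$ and applying Steps 1 and 3 shows that the harm is at most $\eta$. On $\mathbb D(\mathcal P,\Delta)$, we have $\mathcal P^\circ=\mathcal P$ once $t^{-1/4}<\Delta$. Steps 2 and 3 then give the gain. ∎

### C. Converse

**Theorem 2.** Let $\epsilon\le1$, and let $n$ be the size of the largest block of $\mathcal P$. Every sample-wise private algorithm with harm at most $\eta$ satisfies $\Gamma(\mathcal P)\le C\,\Phi$, even on the complete graph.

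We first reduce to a Gaussian problem. Choose $x_a\in[-L/2,L/2]$ so that $x_a=x_b$ exactly when $a$ and $b$ share a block. For $\theta\in\mathbb R^M$, put $h_a=\sigma\theta_a/\sqrt t$. Let $\mathcal D^{\theta,t}$ be the instance in which

$$
\Pr[X_a=x_a\pm L/2]=\frac{2(\sigma^2+h_a^2)}{L^2}\pm\frac{h_a}L,
$$

with the remaining mass at $x_a$. For large $t$, this is a distribution with mean $x_a+h_a$ and variance exactly $\sigma^2$. The instance $\mathcal D^{0,t}$ does not depend on $t$.

**Lemma 5.** Consider a sample-wise private algorithm with $\limsup_tr_t(\mathcal D^{0,t})<\infty$. Let $W_a\sim\mathcal N(\theta_a,1)$ and $Y_b\sim\mathcal N(\theta_b,v_*)$ all be independent. There are estimators $\delta_a=\delta_a(W_a,(Y_b)_{b\ne a})$ such that, for every $\theta$,

$$
\frac1M\sum_a\mathbb E(\delta_a-\theta_a)^2\le\limsup_{t\to\infty}r_t(\mathcal D^{\theta,t}).
$$

*Proof.* We use a local likelihood expansion, as done for locally private experiments in [14]. Fix $a$. Reveal to this agent the seed and all reports, in addition to its raw samples.

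Consider a report of an agent $b\ne a$, conditionally on the past. Let $p_+,p_0,p_-$ be the densities of the three possible output laws with respect to their mixture under $\theta=0$. They are within a factor $\mathrm e^\epsilon$ of each other, and the smallest is at most $1$. Hence they are at most $\mathrm e^\epsilon$, and $|p_+-p_-|\le\mathrm e^\epsilon-1$. The conditional likelihood ratio of the report is

$$
1+\frac{\theta_b\phi}{\sqrt t}+\frac{\theta_b^2\tilde\phi}t,\qquad\phi=\frac\sigma L(p_+-p_-),\qquad\tilde\phi=\frac{2\sigma^2}{L^2}(p_++p_--2p_0).
$$

Under $\theta=0$, both $\phi$ and $\tilde\phi$ are bounded and conditionally centered. The conditional variance $I$ of $\phi$ is at most $1/v_*$. After this report, give agent $a$ an extra observation with law $\mathcal N\big(\theta_b\sqrt{(1/v_*-I)/t},1\big)$. The report and the extra observation together have conditional score variance exactly $1/(v_*t)$.

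A raw sample of agent $a$ has a likelihood ratio of the same form, with $\phi=(X_a-x_a)/\sigma$ of variance $1$. Given these samples, the reports of $a$ contribute a factor $1$. A Taylor expansion and the martingale law of large numbers show that the log-likelihood ratio equals

$$
\sum_b\Big(\theta_b\Xi_b-\frac12\theta_b^2J_b\Big)+o_P(1),\qquad J_a=1,\qquad J_b=1/v_*\quad(b\ne a),
$$

where $\Xi_b$ is the sum of the scores of agent $b$. Scores of different agents enter at different steps, so their predictable covariation is zero. By the martingale central limit theorem, $\Xi$ converges in law to $\mathcal N(0,\operatorname{diag}J)$. The experiments therefore converge to the experiment of observing $(W_a,(Y_b)_{b\ne a})$ [15, Thm. 9.4].

The statistic $\sqrt t(\hat\mu_a^{(t)}-x_a)/\sigma$ is tight under $\theta=0$. Pass to a subsequence, common to all $a$, along which it converges jointly with $\Xi$. By Le Cam's third lemma, it then converges in law under every $\theta$. The asymptotic representation theorem [15, Thm. 9.3] states that, if experiments converge to a dominated experiment, then such limit laws are the laws of one randomized statistic in the limit experiment. Fatou's lemma gives the risk bound for these statistics. Averaging out their randomization does not increase the risk. ∎

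*Proof of Theorem 2.* By (2), replacing $v$ with $v_*$ changes $G$, $B$, and $\Phi$ by at most constant factors. In this proof, we write $v$ for $v_*$. The estimators of Lemma 5 have average risk at most $1+\eta$ for all $\theta$. Their average risk is at most $1-\Gamma$, where $\Gamma=\Gamma(\mathcal P)$, when $\theta$ is constant on each block.

*Step 1: a hidden split of every class.* Pair up the agents within each block, leaving at most one agent per block unpaired. For $u\in\mathbb R$, draw $\theta$ as follows. Each block receives an independent center $\xi\sim\mathcal N(0,v)$. The members of each pair receive $\xi+u$ and $\xi-u$, in an independent uniformly random order. An unpaired agent receives $\xi$. For $u=0$, the vector $\theta$ is constant on each block.

Let $T_j$ be half the difference of the two $Y$-values in pair $j$. Let $\mathcal A$ collect the sums of the $Y$-values in the pairs and the $Y$-values of the unpaired agents. The centers and $\mathcal A$ are jointly Gaussian and independent of $T$, and their law does not depend on $u$.

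Fix an agent $a$ in a block of size $n_a$ with center $\xi$. Given $\mathcal A$, this center has variance $v/(n_a+1)$. For this proof, define

$$
V_a=W_a-\mathbb E[\xi\mid\mathcal A],\qquad w_a^2=1+\frac v{n_a+1},\qquad\tau^2=\frac v2,
$$

and note that $w_a^{-2}\le2G$. The correction $g_a=\delta_a-W_a$ is a fixed function of $(V_a,T,\mathcal A)$.

For a paired agent $a$, let $\mathbb E_u$ denote expectation given that $a$ receives $\xi+u$. Number its own pair $1$, and orient $T_1$ so that $Y_a$ has the positive sign. Under $\mathbb E_u$, the variables

$$
V_a\sim\mathcal N(u,w_a^2),\qquad T_1\sim\mathcal N(u,\tau^2),\qquad T_j\sim\tfrac12\mathcal N(u,\tau^2)+\tfrac12\mathcal N(-u,\tau^2)\quad(j\ge2)
$$

are independent of each other and of $\mathcal A$. Given all of them and $\mathcal A$, the error $W_a-\theta_a$ has mean $(V_a-u)/w_a^2$. The saving $1-\mathbb E_u(\delta_a-\theta_a)^2$ thus equals $\ell_a(u)-q_a(u)$, where

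$$
\ell_a(u)=-2\,\mathbb E_u\Big[g_a\frac{V_a-u}{w_a^2}\Big],\qquad q_a(u)=\mathbb E_u\,g_a^2.
$$

Completing the square shows that the saving is at most $w_a^{-2}$. The same bound holds for an unpaired agent, for which $V_a$ has mean zero. Taking $u=0$ gives

$$
\Gamma\le2G. \tag{9}
$$

This proves the theorem if $B=G$. From now on, assume $B=\eta+\sqrt M/v<G$.

The unpaired agents lie in distinct blocks, and each saves at most $(n_a+1)/v$. They therefore contribute at most $2/v$ to the average saving. Define

$$
\ell(u)=\frac1{2M}\sum_{a\text{ paired}}\big(\ell_a(u)+\ell_a(-u)\big),
$$

define $q$ in the same way, and put $F=\ell+2B$. Since $\eta+2/v\le2B$, the two risk bounds give

$$
F(u)\ge q(u)\ge0\quad\text{for all real }u,\qquad\Gamma\le F(0). \tag{10}
$$

We will show that $F$ has a small integral and cannot have a narrow peak. Set $m=(2B)^{-1/2}$, so that $m^2/\tau^2\le M^{-1/2}$.

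*Step 2: growth of $F$ in the complex plane.* The likelihood ratio of $(V_a,T,\mathcal A)$ under $\mathbb E_u$ with respect to $\mathbb E_0$ is $\Lambda_u$, where

$$
\Lambda_z=\mathrm e^{(zV_a-z^2/2)/w_a^2}\ \mathrm e^{(zT_1-z^2/2)/\tau^2}\prod_{j\ge2}\cosh\Big(\frac{zT_j}{\tau^2}\Big)\mathrm e^{-z^2/(2\tau^2)}.
$$

For complex $z$ and $z'$, we have $\mathbb E[\mathrm e^{zN-z^2/2}\mathrm e^{z'N-z'^2/2}]=\mathrm e^{zz'}$. This identity and its mixed derivative give

$$
\mathbb E_0\Big|\Lambda_z\frac{V_a-z}{w_a^2}\Big|^2\le\frac1{w_a^2}\Big(1+\frac{|z|^2}{w_a^2}\Big)\mathrm e^{|z|^2/w_a^2+|z|^2/\tau^2}\cosh^{M/2}\Big(\frac{|z|^2}{\tau^2}\Big).
$$

Since $\cosh y\le\mathrm e^{y^2/2}$, the right-hand side is at most $CG\mathrm e^{4G|z|^2}$ for $|z|\le m$.

The variable $g_a$ is square integrable under $\mathbb E_0$. Hence $\mathbb E_ug_a$, $\ell_a(u)$, and $F(u)$ extend to entire functions of $u$, and may be differentiated under the expectation. By (10) and $2xy\le x^2/2+2y^2$,

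$$
q(0)\le\ell(0)+2B\le q(0)/2+4G+2B,
$$

so $q(0)\le12G$. Cauchy–Schwarz now yields

$$
|F(z)|\le CG\,\mathrm e^{2G|z|^2}\qquad\text{for }|z|\le m. \tag{11}
$$

*Step 3: the integral of $F$.* Let $H_u$ be the score of $T$ with respect to $u$. For $Z\sim\frac12\mathcal N(\alpha,1)+\frac12\mathcal N(-\alpha,1)$, the score in $\alpha$ is $Z\tanh(\alpha Z)-\alpha$. If $|\alpha|\le1$, its variance is at most $\alpha^2\,\mathbb EZ^4\le10\alpha^2$. Therefore, for $|u|\le m$,

$$
\mathbb E_uH_u^2\le\frac2v+\frac{20Mu^2}{v^2}\le12B.
$$

We integrate by parts as in the proof of the van Trees inequality [16]. The density $p(u)=m^{-1}\cos^2(\pi u/(2m))$ on $[-m,m]$ has Fisher information $\pi^2/m^2\le20B$. Since $\frac{\mathrm d}{\mathrm du}\mathbb E_ug_a=-\ell_a(u)/2+\mathbb E_u[g_aH_u]$ and $\mathbb E_uH_u=0$,

$$
\int p\,\ell_a=2\int p(u)\,\mathbb E_u\Big[g_a\Big(\frac{p'(u)}{p(u)}+H_u\Big)\Big]\mathrm du\le\frac12\int p\,q_a+64B.
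$$

Average over the agents, and use (10) and the symmetry of $p$. This gives $\int pF\le\frac12\int pF+66B$. As $p\ge1/(2m)$ on $[-m/2,m/2]$,

$$
\int_{-m/2}^{m/2}F\le264\,mB\le C\sqrt B. \tag{12}
$$

*Step 4: the value at zero.* Let $\lambda=\ln(\mathrm eG/B)$ and $R=\sqrt{\lambda/(2G)}$. Since $1\le\lambda\le G/B$, we have $R\le m$. By (11), $|F|\le CG\mathrm e^\lambda$ on the disk of radius $R$.

Let $P$ be the Taylor polynomial of $F$ at zero of degree $k=\lceil3\lambda\rceil$. By Cauchy's estimates,

$$
|F-P|\le CG\,\mathrm e^\lambda2^{-k}\le CG\,\mathrm e^{-\lambda}\le CB\qquad\text{on }[-R/2,R/2].
$$

Finally, (10), Lemma 1, (12), and $RB\le\sqrt B$ give

$$
\Gamma\le F(0)=P(0)\le\frac{C\lambda}R\big(\sqrt B+RB\big)\le C\sqrt{GB\lambda}.\qquad∎
$$

The proof uses the harm bound only on instances in which each class is split into at most three classes.

**Corollary 1.** Let $\epsilon\le1$, and let all blocks of $\mathcal P$ have size $n\ge4$. The supremum of $\Gamma(\mathcal P)$ over sample-wise private algorithms with harm at most $\eta$ lies between $c\Phi$ and $C\Phi$. For $\eta=0$, it is bounded away from zero along a sequence of parameters if and only if $v=O(\min\{n,\sqrt M\})$.

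*Proof.* Combine Theorems 1 and 2. For the last claim, write $\Phi=G\sqrt{x\ln(\mathrm e/x)}$ with $x=B/G\in(0,1]$. This is bounded away from zero exactly when both $G$ and $B$ are. ∎

### D. Benchmarks

**Proposition 1 (Oracle).** Let $\epsilon\le1$, and let all blocks of $\mathcal P$ have size $n\ge2$. If $\mathcal P$ is known and the harm is unrestricted, the best gain of a sample-wise private algorithm is of order $G$.

*Proof.* Each agent can combine its raw mean with the flooded privatized means of its class, using inverse-variance weights. The resulting gain is $(n-1)/(n-1+v)\ge G/2$. Conversely, the proof of (9) does not use the harm. ∎

The next bound concerns algorithms that attain a small constant on each fixed instance. It follows the two-point method of Brown and Low [10].

**Proposition 2 (Fixed-instance guarantees).** Let $\epsilon\le1$ and $0<\rho<1$, and let $\mathcal P$ have no block of size one. Suppose that a sample-wise private algorithm satisfies $\limsup_tr_t(\mathcal D)\le\rho$ on each instance with classes $\mathcal P$. Then its harm is at least

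$$
\frac1{12}\min\Big\{\ln\frac1\rho,\ v_*\sqrt{\frac{\ln(1/\rho)}M}\Big\}-2.
$$

*Proof.* Take the estimators of Lemma 5, and let $\rho_a$ be the risk of $\delta_a$ at $\theta=0$. These risks average to at most $\rho$. Use the random pair split above with all centers equal to zero, and let $u^2$ be one quarter of the displayed minimum.

Fix a paired agent $a$, and condition on the sign of $\theta_a$. By the Gaussian identity in Step 2 of the proof of Theorem 2, the likelihood ratio of $(W_a,Y)$ with respect to $\theta=0$ has second moment at most

$$
\exp\big(u^2+2u^2/v_*+Mu^4/v_*^2\big)\le1/\rho,
$$

where we used $v_*\ge1$. Cauchy–Schwarz gives $|\mathbb E\delta_a|\le\sqrt{\rho_a/\rho}$, so the risk of $a$ is at least $u^2/2-\rho_a/\rho$. At least two thirds of the agents are paired. The average risk is thus at least $u^2/3-1$ for some $\theta$, and Lemma 5 gives the claim. ∎

## V. Example: A Fixed Number of Classes

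Let $\epsilon\le1$, and consider a fixed number of classes of equal size $n\ge4$. Proposition 1 and Corollary 1 give the following orders for the best gain.

| Noise ratio | With the oracle | Without the oracle, zero harm |
|---|---|---|
| $v\le\sqrt n$ | $1$ | $1$ |
| $\sqrt n\le v\le n$ | $1$ | $n^{1/4}v^{-1/2}\sqrt{\ln(\mathrm ev/\sqrt n)}$ |
| $v\ge n$ | $n/v$ | $n^{3/4}v^{-1}\sqrt{\ln n}$ |

A positive gain with zero harm exists in all three regimes, including when the condition $v<n/2$ of [1] fails. A constant gain with zero harm, however, needs classes of size $\Omega(v^2)$, whereas size $\Omega(v)$ suffices with the oracle.

For instance, let $v=n^{3/4}$, and let each class be connected. With the oracle, the algorithm of [1] asymptotically has $2n^{-1/4}$ times the local MSE. Without it, the best factor that a sample-wise private algorithm with zero harm can guarantee is $1-\Theta(n^{-1/8}\sqrt{\ln n})$. By Proposition 2, any sample-wise private algorithm that reaches $2n^{-1/4}$ on each fixed instance with these classes has $\Omega(\ln n)$ times the local MSE on other instances, at arbitrarily late times.

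The hard instances have gaps of order $t^{-1/2}$, so these conclusions are compatible with the convergence to oracle performance that [1] observes for fixed class means. We have not optimized the absolute constants, and the results do not give numerical predictions for the network size simulated there.
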